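\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Drop}{\mathcal{D}_\delta}

\title{Averages of Constant-Size Volterra Heads\\ Match Models That See Almost All Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor Head Averaging (THA) models a nonlinear system with $p$ input channels by averaging small models, called heads, that are trained separately on $k$ channels each. With dependent inputs, every head absorbs part of the effect of the channels it omits, and it has been unclear whether such heads can be assembled into an accurate model. We prove that they can, provided that the training rule is changed. Suppose that the inputs are spectrally independent, meaning that their conditional correlations are bounded in operator norm. For every $\delta,\eps>0$, we give a head size $k$ and an explicit training rule such that, for every system, the plain average of the heads has at most $1+\eps$ times the error of the best predictor that sees a random $1-\delta$ fraction of all channels. The heads do not communicate, and $k$ does not depend on $p$, the memory, the degree or the tensor rank. Ordinary least-squares heads give the same accuracy after a constant number of parallel rounds. Recent work shows that low-order approximations exist for rapidly mixing binary inputs. Our result constructs them locally, without a global regression, for arbitrary channels. The main step is a regularity theorem: spectral independence, which bounds the first derivative of the averaging operator with respect to head size, bounds all of its derivatives uniformly in $p$. We also determine the optimal trade-off between the size and the number of heads, up to constants in the exponent.
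\end{abstract}

\section{Introduction}
\label{sec:intro}

Volterra series approximate every time-invariant system with fading memory,\cite{boyd} which makes them a standard model class in physiology, communications and control. Their weakness is size. With $p$ input channels, memory $M$ and degree $d$, a model has on the order of $(pM)^d$ coefficients. Tensor network methods such as MVMALS\cite{batselier} compress the kernels when these have low rank, but each update still involves every channel.

Khoshnan, Petritsch and Bagley\cite{tha} proposed Tensor Head Averaging (THA) to avoid this. Many heads are trained independently, each on $k\ll p$ channels, and their predictions are averaged. When the inputs are correlated, a head attributes to its own channels some of the effect of the others, which those authors call \emph{baking}. Their error bounds are evaluated after both the heads and a full model have been fitted. The basic question therefore remains. Can small heads that never communicate be as accurate as a model that sees nearly everything?

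For independent inputs, this can be answered with Hoeffding's decomposition,\cite{hoeffding48} since inclusion--exclusion of the heads produces orthogonal components. For dependent inputs the components are not orthogonal, and the baking errors of about $p^k$ heads are added together. An approximate decomposition is available when all conditional correlations are very small in terms of the number of variables.\cite{gll} Exact risk formulas for feature-subset ensembles have been obtained for linear regression.\cite{lejeune}

The closest work is by Chandrasekaran, Gaitonde, Moitra and Vasilyan.\cite{cgmv} They consider binary inputs that satisfy a Poincar\'e inequality under every conditioning. They prove that functions orthogonal to low-degree polynomials decay quickly when coordinates are erased, and deduce that functions stable under erasure have low-degree approximations. They obtain sharper rates for bounded-degree, bounded-width and mean-field models. For their inputs, the \emph{existence} of an accurate sum of small heads is thus due to them. Their approximation is found by a joint regression on all low-degree monomials, in which each coefficient may depend on the whole input distribution. This global step is what THA is meant to avoid. We show that it can be removed. Our contributions are the following.

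\begin{enumerate}
\item \textbf{Accuracy Without Communication:} For spectrally independent inputs and every system, a uniform average of separately trained heads of constant size matches the best predictor that sees a random $1-\delta$ fraction of the channels (Theorem~\ref{thm:main}). Channels may be continuous and may have any memory. If the heads share a summary of the inputs, Gaussian factor models of any strength and all exchangeable inputs are covered.
\item \textbf{Baking at All Orders:} The sum of all order-$n$ inclusion--exclusion terms is an operator whose norm is bounded independently of $p$ (Theorem~\ref{thm:smooth}). This needs no weak coupling, no mixing and no lower bound on any Gram matrix.
\item \textbf{Comparison of Head Sizes:} The averaging operator for large heads is dominated by a fractional power of the one for small heads (Theorem~\ref{thm:interp}).
\item \textbf{Optimal Size and Number of Heads:} We give upper and lower bounds that match up to constants in the exponent (Theorems~\ref{thm:seq} and~\ref{thm:lower}). One of the lower bounds also shows that the general decay exponent of~\cite{cgmv} cannot be improved.
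\end{enumerate}

Section~\ref{sec:prelim} describes the setting, and Section~\ref{sec:alg} defines the algorithm. Section~\ref{sec:bounds} states the error bounds. Section~\ref{sec:baking} presents the two operator theorems behind them. Complete proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Channels and Heads}

Channel $i\in[p]=\{1,\dots,p\}$ is the random window $x_i=(u_i(t),\dots,u_i(t-M+1))$. Our proofs allow $x_i$ to take values in any measurable space. We also allow a \emph{context} $z$, a random variable that is given to every head. The reader may take $z$ to be constant.

The output $y$ is any square-integrable real random variable. Several outputs are treated one at a time. Let $\mathcal H$ be the space of square-integrable functions of $(z,x)$, and let $f=\E[y\mid z,x]$ be the system. We write $\|\cdot\|$ for the $L^2$ norm and for the operator norm. Since $\|y-g\|^2=\|y-f\|^2+\|f-g\|^2$ for $g\in\mathcal H$, we measure errors against $f$.

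\begin{definition}[Least-Squares Head]
For $S\subseteq[p]$, let $E_S=\E[\,\cdot\mid z,x_S]$. The least-squares head on $S$ is $E_Sy=E_Sf$.
\end{definition}

The operators $E_S$ are orthogonal projections, and $E_RE_S=E_R$ when $R\subseteq S$. For inputs with finitely many values, such as spike trains, $E_Sy$ is a finite Volterra series. Whenever polynomials are dense, for example under an exponential moment, it is the limit of least-squares Volterra fits as the degree and rank grow. All results concern this population setting. We do not analyze sampling error.

Write $S\sim\alpha$ when $S$ contains each channel independently with probability $\alpha$.

\begin{definition}[Averaging Operator]
For $\alpha\in[0,1]$, let $T(\alpha)=\E_{S\sim\alpha}E_S$.
\end{definition}

Thus $T(\alpha)f$ is the THA prediction with infinitely many equally weighted heads of mean size $\alpha p$.

\subsection{Baking and Spectral Independence}

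For disjoint sets $R,A\subseteq[p]$, define the \emph{interaction operators} and their sums by
\[
\Delta_A^R=\sum_{B\subseteq A}(-1)^{|A\setminus B|}E_{R\cup B},
\qquad
J_n^R=\sum_{A\subseteq[p]\setminus R,\ |A|=n}\Delta_A^R .
\]
We omit $R$ when it is empty. The operator $\Delta_i^R=E_{R\cup\{i\}}-E_R$ is an orthogonal projection, and $\|\Delta_i^Rf\|^2$ is the gain from adding channel $i$ to the head on $R$. Because of baking, the same part of $f$ can be credited to several channels. We assume that it is credited at most $\kappa$ times.

\begin{assumption}[Spectral Independence]\label{ass}
There is $\kappa\ge1$ such that $J_1^R\preceq\kappa I$ for every $R\subseteq[p]$. Equivalently, for all $R$ and all square-integrable $g_i=g_i(z,x_R,x_i)$,
\[
\E\Var\Big(\sum_{i\notin R}g_i\Bigm|z,x_R\Big)\le\kappa\sum_{i\notin R}\E\Var(g_i\mid z,x_R).
\]
\end{assumption}

This is the variance form of the condition of Anari, Liu and Oveis Gharan.\cite{alo} It remains true when channels are deleted or moved into the context. Independent channels have $\kappa=1$. Appendix~\ref{app:models} verifies the following examples.

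\begin{proposition}[Admissible Inputs]\label{prop:models}
Assumption~\ref{ass} holds in each of these cases.
\begin{enumerate}
\item[(a)] The input is Gaussian with covariance $\Psi$, where $\Psi_0\preceq\Psi\preceq\kappa\Psi_0$ for a positive definite matrix $\Psi_0$ that is block diagonal over channels.
\item[(b)] The input is Gaussian with covariance $\Psi+FF^\top$, where $\Psi$ is as in (a) and $F$ is any matrix with $r$ columns. The context consists of $r$ suitable noisy linear scores.
\item[(c)] The channels are exchangeable, the context is their unordered list, and $\kappa=2$.
\item[(d)] Every conditional law given $x_R$ satisfies $\Var h\le\kappa\sum_{i\notin R}\E\Var(h\mid x_{[p]\setminus\{i\}})$ for all $h$. This is the pinned Poincar\'e condition of~\cite{cgmv}.
\end{enumerate}
\end{proposition}

In (b) and (c) the unconditional correlations may be arbitrarily strong. For exchangeable bits, the context is just the number of ones.

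\section{The Algorithm}
\label{sec:alg}

\subsection{Construction}

Some change to THA is necessary. Take independent signs and $f=\sum_ix_i$. Every convex combination $g$ of least-squares heads on $k$ channels has $\langle f,g\rangle=(k/p)\|f\|^2$, so $\|f-g\|\ge(1-k/p)\|f\|$.

Fix $\delta\in(0,\frac12]$ and $\eps\in(0,1)$, and set
\begin{equation}\label{eq:params}
m=\big\lceil\kappa\,\delta^{-\kappa}\log(8/\eps)\big\rceil,\qquad
a=(2^{13}m^3)^{-2},\qquad L=a^{-3m/2},\qquad k_0=4mL .
\end{equation}
These numbers depend only on $\kappa,\delta,\eps$, and $L$ is an integer. For $B\subseteq[p]$, define
\[
W_B=\sum_{A\subseteq B,\ |A|<4m}a^{|A|}\Delta_A
=\sum_{S\subseteq B,\ |S|<4m}\omega_{|B|,|S|}\,E_S,
\qquad
\omega_{b,j}=a^j\sum_{i=0}^{4m-1-j}\binom{b-j}{i}(-a)^i .
\]
Applying $W_B$ is one round of THA on the channels in $B$, with fixed signed weights. Applying it to the residual $L$ times gives
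\[
\widehat f_B=\big(I-(I-W_B)^L\big)f .
\]

To remove the communication between rounds, we use inclusion--exclusion once more, together with Horvitz--Thompson weights.\cite{ht} Let $k_0\le k\le p$, and let $\pi_j=\binom kj/\binom pj$ be the probability that a uniform $k$-subset contains a given $j$-subset.

\begin{definition}[Rescaled Head]\label{def:head}
For $|S|=k$, the rescaled head on $S$ is
\[
h_S=\sum_{U\subseteq S,\ |U|\le k_0}\frac{g_U}{\pi_{|U|}},
\qquad\text{where}\qquad
g_U=\sum_{B\subseteq U}(-1)^{|U\setminus B|}\widehat f_B .
\]
\end{definition}

The head $h_S$ is a function of $(z,x_S)$, and it is computed from the joint law of $(y,z,x_S)$ alone. All it knows about the other channels is their number and the bound $\kappa$.

\subsection{Pseudocode}

Algorithm~\ref{alg} collects these steps. It also includes a sequential variant, which needs far fewer heads.

\begin{algorithm}[ht]
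\caption{Parallel, one-round and sequential head averaging}\label{alg}
\begin{algorithmic}[1]
\Function{Rounds}{$B$}
  \State $\widehat f\gets0$
  \For{$L$ rounds}
    \State $\widehat f\gets\widehat f+\sum_{S\subseteq B,\,|S|<4m}\omega_{|B|,|S|}\,E_S(y-\widehat f)$ \Comment{All fits run in parallel}
  \EndFor
  \State \Return $\widehat f$ \Comment{This is $\widehat f_B$}
\EndFunction
\Function{OneRound}{$k,K$}
  \State Draw independent uniform $k$-subsets $S_1,\dots,S_K$
  \State Compute each $h_{S_j}$ separately, calling \textsc{Rounds} only on subsets of $S_j$
  \State \Return $K^{-1}\sum_jh_{S_j}$
\EndFunction
\Function{Sequential}{$k,K$}
  \State $\widehat f\gets0$
  \For{$j=1$ to $K$}
    \State Draw a uniform $k$-subset and fit a head $\phi_j$ on it to $y-\widehat f$
    \State $\widehat f\gets$ the least-squares fit of $y$ by a linear combination of $\phi_1,\dots,\phi_j$
  \EndFor
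  \State \Return $\widehat f$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}

The call \textsc{Rounds}$([p])$ makes at most $L(p+1)^{4m}$ fits, each on fewer than $4m$ channels, in $L$ parallel stages. A rescaled head makes at most $3^kL$ such fits, whatever $p$ is. The constants $L$ and $k_0$ are of order $m^{O(m)}$, so these two procedures establish what is possible and are not practical as they stand. The sequential variant works with heads of size $2m$.

\section{Dimension-Free Error Bounds}
\label{sec:bounds}

\subsection{The Dropout Baseline}

Small heads cannot approximate every system, since a product of $p$ independent signs is orthogonal to all of them. That system also becomes unpredictable as soon as one sensor fails. This suggests the following baseline.

\begin{definition}[Dropout Error]
The dropout error of $f$ at rate $\delta$ is
\[
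\Drop(f)=\E_{S\sim1-\delta}\|f-E_Sf\|^2=\big\langle f,(I-T(1-\delta))f\big\rangle .
\]
\end{definition}

This is the smallest error that any model can achieve when each channel is missing with probability $\delta$. The model may have any degree and rank, and it may be refitted for each pattern of missing channels.

\subsection{Main Result: Small Heads Match the Baseline}

\begin{theorem}[Accuracy Without Communication]\label{thm:main}
Under Assumption~\ref{ass}, with the parameters~\eqref{eq:params}, the following hold for every system $f$.
\begin{enumerate}
\item[(i)] After $L$ rounds of least-squares heads on fewer than $4m$ channels,
\[
\|f-\widehat f_{[p]}\|^2\le(1+\eps)\,\Drop(f).
\]
\item[(ii)] Let $k_0\le k\le p$. The average of $h_S$ over all $k$-subsets equals $\widehat f_{[p]}$, and so satisfies the same bound. For $K$ independent uniform $k$-subsets,
\[
\E\Big\|f-\frac1K\sum_{j=1}^Kh_{S_j}\Big\|^2
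\le\underbrace{(1+\eps)\,\Drop(f)}_{\textbf{Dropout Baseline}}
+\underbrace{\frac1K\Big(\frac{10^3p}{k}\Big)^{k_0}\|f\|^2}_{\textbf{Subset Sampling}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Theorem~\ref{thm:interp} shows that the part of $f$ on which $T(a)$ is smaller than $a^m$ has squared norm at most about $\Drop(f)$. Iterating $T(a)$ recovers the rest. The heads of $T(a)$ have about $ap$ channels, but Theorem~\ref{thm:smooth} replaces $T(a)$ by $W_{[p]}$ with an error of only $a^{2m}$. Each term in the resulting expansion involves at most $k_0$ channels, which gives (ii). See Appendix~\ref{app:main}.
\end{proof}

The next result reduces the number of heads and allows each fit to be inexact, as a rank-limited MVMALS fit would be. Call a head $\phi$ on $S$ a \emph{$\gamma$-fit} to a residual $r$ if $\|r\|^2-\|r-\phi\|^2\ge\gamma\|E_Sr\|^2$. This means that it achieves a fraction $\gamma$ of the best possible decrease.

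\begin{theorem}[Size and Number of Heads]\label{thm:seq}
Suppose that Assumption~\ref{ass} holds, $2m\le k\le p$, and every head is a $\gamma$-fit with $\gamma\in(0,1]$. Then the output of \textsc{Sequential}$(k,K)$ satisfies
\[
\E\|f-\widehat f\|^2\le(1+\eps)\,\Drop(f)+\frac{8}{\gamma K}\Big(\frac{2ep}{k}\Big)^{2m}\|f\|^2 .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
By Theorem~\ref{thm:interp}, a random head makes a definite amount of progress as long as the error exceeds the baseline. The rest is the analysis of the orthogonal greedy algorithm.\cite{bcdd} See Appendix~\ref{app:seq}.
\end{proof}

In both theorems, if each head sees a fixed fraction of the channels, however small, then the required number of heads does not grow with $p$.

\subsection{Lower Bounds}

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
Let $\kappa\ge1$ and $\delta\in(0,\frac12]$.
\begin{enumerate}
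\item[(i)] For $\kappa'>\kappa$ and all large $p$, there is a law on $\{0,1\}^p$ that satisfies the pinned Poincar\'e condition with constant $\kappa'$, and a system $f\ne0$ with $\Drop(f)\le\frac14\|f\|^2$, with the following property. If $1\le k\le(4\delta)^{-\kappa}/(56\kappa)$, every sum of $k$-channel heads has squared error at least $\frac12\|f\|^2$.
\item[(ii)] Let $\kappa$ be an integer dividing $p$, and suppose that $1\le b=\lfloor\delta^{-\kappa}/4\rfloor\le p/\kappa$. There is a law satisfying Assumption~\ref{ass} with the following property. For any random choice of $K$ subsets of size $k$ made without reference to the system, some $f$ has $\|f\|=1$ and $\Drop(f)\le\frac14$, while the best sum of heads on these subsets has expected squared error at least $1-K(\kappa k/p)^b$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Part (i) uses sparse spikes that encourage one another, with $f$ the indicator that no channel fires. Part (ii) uses products of independent signs, each recorded on $\kappa$ channels. See Appendix~\ref{app:lower}.
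\end{proof}

For fixed $\eps$ and integer $\kappa$, heads of size $\Theta(\delta^{-\kappa})$ are therefore necessary and sufficient as $\delta\to0$. When $p/k$ is large, the optimal number of preselected subsets satisfies $\log K=\Theta(\delta^{-\kappa}\log(p/k))$. Part (ii) also shows that no bound on the head size can hold for all input laws.

\section{Head Size and Baking}
\label{sec:baking}

For independent channels, $T(\alpha)$ multiplies the order-$n$ Hoeffding component by $\alpha^n$. For dependent channels, the operators $T(\alpha)$ need not even commute. The next two theorems replace the explicit formula. Put
\[
\tau(\alpha)=\int_\alpha^1\frac{(1-s)^{\kappa-1}}{s}\,ds .
\]

\begin{theorem}[Comparison of Head Sizes]\label{thm:interp}
Under Assumption~\ref{ass}, for $0<\alpha\le\beta<1$,
\[
T(\beta)\preceq T(\alpha)^{\tau(\beta)/\tau(\alpha)} .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
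The second derivative of $T$ in $\log\alpha$ is an average of squares minus a baking term $\sum_{i\ne j}\Delta_i^R\Delta_j^R$. The change of variable $\tau$ absorbs this term. A three-lines argument then applies. See Appendix~\ref{app:interp}.
\end{proof}

Equality holds for independent channels with $\kappa=1$. Compared with the decay theorem of~\cite{cgmv}, the inequality applies to functions that small heads \emph{barely} see, and not only to those they miss entirely. Our algorithms need this stronger form. The second-derivative computation is a continuous version of the comparison between up-down and down-up walks.\cite{alevlau,gotlib} Related monotonicity results for Gaussian noise are due to Klartag and Putterman,\cite{kp} and the three-lines step follows Stein's method.\cite{stein}

\begin{theorem}[Baking at All Orders]\label{thm:smooth}
Under Assumption~\ref{ass}, for every $R\subseteq[p]$ and $n\ge1$,
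\[
\|J_n^R\|\le\big(2^{\kappa+8}n^2\big)^n .
\]
Consequently, for $0\le\alpha\le\frac12$,
\begin{equation}\label{eq:taylor}
\Big\|T(\alpha)-\sum_{|A|<n}\alpha^{|A|}\Delta_A\Big\|\le\big(2^{\kappa+9}n^2\alpha\big)^n .
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
We pass from a sum of interactions to a sum of their squares, a few indices at a time. At each step, the fluctuation around a conditional mean is controlled by comparison with a rescaled truncation. An exact identity expresses the conditional mean through interactions of lower order. See Appendix~\ref{app:smooth}.
\end{proof}

The operator $J_n$ has $\binom pn$ terms, which in general are neither orthogonal nor positive. The theorem says that baking does not accumulate over these terms at any order unless it already does so at first order, under some conditioning. By~\eqref{eq:taylor}, heads with a constant number of channels reproduce an ensemble of heads with $\alpha p$ channels, up to any fixed power of $\alpha$.

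\section{Conclusion}

The architecture proposed for THA, in which heads are trained separately on random subsets and then averaged, can be made accurate for every spectrally independent input. Heads of constant size reach the accuracy of the best model that has lost a small fraction of its sensors, and no assumption on the system is needed. For such inputs, baking is a bias that a fixed local rule can cancel.

Three questions remain open. The one-round head size $k_0$ is $m^{O(m)}$, while our lower bound is about $m$. We do not know whether unmodified least-squares heads with signed weights suffice in one round under Assumption~\ref{ass} alone. Finally, turning these population results into sharp bounds for a single finite record will require assumptions on the individual channels.

\appendix

\section{Analysis of the Averaging Operator}

\subsection{Basic Identities}

For pairwise disjoint $R,D,F$, M\"obius inversion gives
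\begin{equation}\label{eq:mobius}
\Delta_F^{R\cup D}=\sum_{B\subseteq D}\Delta^R_{B\cup F},
\qquad
\Delta^R_{D\cup F}=\sum_{B\subseteq D}(-1)^{|D\setminus B|}\Delta_F^{R\cup B}.
\end{equation}
Since $E_RE_{R\cup B}=E_R$, we also have $E_R\Delta_F^R=0$ whenever $F\ne\emptyset$.

Draw $R\sim\alpha$, and add each remaining channel with probability $h/(1-\alpha)$. The result is a set drawn at rate $\alpha+h$. By the first identity in~\eqref{eq:mobius} with $F=\emptyset$, we get $T(\alpha+h)=\sum_n(h/(1-\alpha))^n\,\E_RJ_n^R$. Hence
\begin{equation}\label{eq:deriv}
\frac{T^{(n)}(\alpha)}{n!}=(1-\alpha)^{-n}\,\E_{R\sim\alpha}J_n^R .
\end{equation}

The next lemma is the known conservation of variance under spectral independence.\cite{ce}

\begin{lemma}[Conservation of Variance]\label{lem:var}
For $0\le\alpha<1$, we have $I-T(\alpha)\succeq(1-\alpha)^\kappa(I-E_\emptyset)$.
\end{lemma}

\begin{proof}
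The self-adjoint operator $J_1^R$ vanishes on $\ran E_R$, so $J_1^R\preceq\kappa(I-E_R)$. By~\eqref{eq:deriv}, $T'\preceq\kappa(I-T)/(1-\alpha)$. Therefore $(1-\alpha)^{-\kappa}(I-T(\alpha))$ is nondecreasing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interp}}
\label{app:interp}

\begin{proof}
Let $N_S=\sum_{i\in S}(E_S-E_{S\setminus\{i\}})$, so that $N_SE_S=N_S$. For distinct $i,j\in S$ and $R=S\setminus\{i,j\}$,
\[
(E_S-E_{S\setminus\{i\}})(E_S-E_{S\setminus\{j\}})=\Delta^R_{\{i,j\}}+\Delta_j^R\Delta_i^R .
\]
Moreover, $\sum_{i\ne j}\Delta_j^R\Delta_i^R=(J_1^R)^2-J_1^R\preceq(\kappa-1)J_1^R$, where the sum is over channels outside $R$. Adding one channel to a set multiplies its probability by $\alpha/(1-\alpha)$. Averaging over $S\sim\alpha$ and using~\eqref{eq:deriv}, we obtain
\[
\E N_S=\alpha T',
\qquad
\E N_S^2\preceq\alpha T'+\alpha^2T''+\frac{(\kappa-1)\alpha^2}{1-\alpha}T' .
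\]
Define $H$ on $[0,\infty)$ by $H(\tau(\alpha))=T(\alpha)$, and put $w=(1-\alpha)^{\kappa-1}$. Since $\tau'=-w/\alpha$, the last display says that $H'=-\E N_S/w$ and $H''\succeq\E N_S^2/w^2$ on $(0,\infty)$. For vectors $v_1,v_2$ in the complexification of $\mathcal H$, it follows that
\begin{equation}\label{eq:psd}
\langle v_1,H''v_1\rangle+2\operatorname{Re}\langle v_1,H'v_2\rangle+\langle v_2,Hv_2\rangle
\ge\E\big\|w^{-1}N_Sv_1-E_Sv_2\big\|^2\ge0 .
\end{equation}

Now fix $\alpha$ and put $u_0=\tau(\alpha)$. Since $\alpha^pI\preceq T(\alpha)\preceq I$, the operator $Q=-(2u_0)^{-1}\log T(\alpha)$ is bounded and self-adjoint. For a vector $v$, set
\[
V(\zeta)=e^{\zeta Q}v,\qquad
\varphi(\zeta)=\big\langle V(\zeta),H(\operatorname{Re}\zeta)V(\zeta)\big\rangle,
\qquad0\le\operatorname{Re}\zeta\le u_0 .
\]
Inside the strip, $\partial_\zeta\partial_{\bar\zeta}\varphi$ equals the left side of~\eqref{eq:psd} with $v_1=V/2$ and $v_2=V'$. Thus $\varphi$ is subharmonic. It is also bounded and continuous on the closed strip. It equals $\|v\|^2$ on both edges, because $H(0)=I$ and $H(u_0)=e^{-2u_0Q}$. The maximum principle for a strip gives $\varphi\le\|v\|^2$ throughout. For real $u\in[0,u_0]$, this says that $H(u)\preceq e^{-2uQ}=T(\alpha)^{u/u_0}$. Take $u=\tau(\beta)$.
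\end{proof}

We use the theorem in the following form. Here $\one_{[0,\lambda]}(Z)$ denotes a spectral projection of $Z$.

\begin{lemma}[What Small Heads Barely See]\label{lem:low}
Let $0<\alpha\le\frac12$ and $T(\alpha)\preceq Z\preceq I$. With $m$ as in~\eqref{eq:params},
\[
\|\one_{[0,\alpha^m]}(Z)f\|^2\le\frac{\Drop(f)}{1-\eps/8}.
\]
\end{lemma}

\begin{proof}
We have $\tau(1-\delta)\ge\delta^\kappa/\kappa$ and $\tau(\alpha)\le\log(1/\alpha)$. Put $s=\delta^\kappa/(\kappa\log(1/\alpha))$, which is at most $1$. The map $Z\mapsto Z^s$ is operator monotone by the L\"owner--Heinz theorem. Theorem~\ref{thm:interp} therefore gives $T(1-\delta)\preceq T(\alpha)^s\preceq Z^s$, and so
\[
\Drop(f)\ge\langle f,(I-Z^s)f\rangle\ge(1-\alpha^{ms})\,\|\one_{[0,\alpha^m]}(Z)f\|^2 .
\]
Finally, $\alpha^{ms}=\exp(-m\delta^\kappa/\kappa)\le\eps/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}
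\label{app:smooth}

We need three lemmas. The first uses the fact that a least-squares head is at least as accurate as a rescaled truncation.

\begin{lemma}[Variance of a Sum of Heads]\label{lem:sum}
Let $g=\sum_{A\subseteq[p]\setminus R}g_A$ with $g_A\in\ran E_{R\cup A}$. Then
\[
\|g-E_Rg\|^2\le2^\kappa\sum_{D\ne\emptyset}\Big\|\sum_{A\supseteq D}g_A\Big\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\xi_i$, $i\notin R$, be independent uniform signs, and put $S=\{i:\xi_i=1\}$. The function
\[
g^S=\sum_Ag_A\prod_{i\in A}(1+\xi_i)
=g+\sum_{D\ne\emptyset}\Big(\prod_{i\in D}\xi_i\Big)\sum_{A\supseteq D}g_A
\]
lies in $\ran E_{R\cup S}$. Apply Lemma~\ref{lem:var} at $\alpha=\frac12$, with $x_R$ moved into the context. It gives
\[
\|g-E_Rg\|^2\le2^\kappa\,\E_S\|g-E_{R\cup S}g\|^2\le2^\kappa\,\E_S\|g-g^S\|^2 .
\]
The products of signs are orthonormal, which proves the claim.
\end{proof}

\begin{lemma}[Square Function Bound]\label{lem:square}
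Put $c=2^{\kappa+3}$. For every $R$ and $n\ge0$,
\[
\sum_{A\subseteq[p]\setminus R,\ |A|=n}(\Delta_A^R)^2\preceq c^nn!\,I .
\]
\end{lemma}

\begin{proof}
Let $\rho_n^2$ be the best constant that works for all $R$. By taking adjoints, it is also the best constant in
\[
\Big\|\sum_{|A|=n}\Delta_A^Rv_A\Big\|^2\le\rho_n^2\sum_{|A|=n}\|v_A\|^2 .
\]
Clearly $\rho_0\le1$. For $n\ge1$, apply Lemma~\ref{lem:sum} with $g_A=\Delta_A^Rv_A$, noting that $E_Rg=0$. If $|D|=j\ge1$, the second identity in~\eqref{eq:mobius} writes $\sum_{A\supseteq D}g_A$ as $2^j$ sums of order $n-j$. Hence
\[
\Big\|\sum_{A\supseteq D}g_A\Big\|^2\le4^j\rho_{n-j}^2\sum_{A\supseteq D}\|v_A\|^2 .
\]
Summing over $D$ and using induction,
\[
\rho_n^2\le2^\kappa\sum_{j=1}^n\binom nj4^j\rho_{n-j}^2
\le c^nn!\cdot2^\kappa\big(e^{4/c}-1\big)\le c^nn! .
\]
The last step uses $e^t-1\le2t$ on $[0,1]$.
\end{proof}

\begin{lemma}[Baking Identity]\label{lem:identity}
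If $R,D,F$ are pairwise disjoint and $F\ne\emptyset$, then
\[
E_{R\cup D}\,\Delta^R_{D\cup F}=-\sum_{B\subsetneq D}\Delta^{R\cup B}_{D\setminus B}\,\Delta^R_{B\cup F}.
\]
\end{lemma}

\begin{proof}
For each $D'\subseteq D$, the first identity in~\eqref{eq:mobius} gives
\[
0=E_{R\cup D'}\Delta_F^{R\cup D'}=\sum_{B\subseteq D'}E_{R\cup D'}\Delta^R_{B\cup F}.
\]
Multiply by $(-1)^{|D\setminus D'|}$ and sum over $D'$. This yields $\sum_{B\subseteq D}\Delta_{D\setminus B}^{R\cup B}\Delta^R_{B\cup F}=0$. The term $B=D$ is the left side of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Fix $R$, $n$ and a unit vector $f$. Partition $[p]\setminus R$ into $n$ groups, some of which may be empty. For $X\subseteq[n]$, let $\mathcal G_X$ be the family of sets that contain exactly one channel from each group indexed by $X$, and no other channel. For disjoint $X,Y\subseteq[n]$ and $D\in\mathcal G_X$, put
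\[
v_{D,Y}=\sum_{F\in\mathcal G_Y}\Delta^R_{D\cup F}f,
\qquad
q(X,Y)=\Big(\sum_{D\in\mathcal G_X}\|v_{D,Y}\|^2\Big)^{1/2}.
\]
Let $\Lambda=3\sqrt c\,n$. We prove by induction on $w=|X|+2|Y|$ that
\begin{equation}\label{eq:claim}
q(X,Y)\le\Lambda^w .
\end{equation}
If $Y=\emptyset$, this follows from Lemma~\ref{lem:square}. Otherwise, split $v_{D,Y}$ by the projection $E_{R\cup D}$.

\emph{Bounding the fluctuation:} Apply Lemma~\ref{lem:sum} with $R\cup D$ in place of $R$, and sum over $D$. This gives
\[
\sum_{D\in\mathcal G_X}\|v_{D,Y}-E_{R\cup D}v_{D,Y}\|^2
\le2^\kappa\sum_{\emptyset\ne Y'\subseteq Y}q(X\cup Y',Y\setminus Y')^2 .
\]

\emph{Bounding the conditional mean:} Summing Lemma~\ref{lem:identity} over $F\in\mathcal G_Y$ gives
\[
E_{R\cup D}v_{D,Y}=-\sum_{B\subsetneq D}\Delta^{R\cup B}_{D\setminus B}\,v_{B,Y}.
\]
Group the terms by the set $X'\subsetneq X$ for which $B\in\mathcal G_{X'}$. For fixed $B$, Lemma~\ref{lem:square} bounds the sum of squares over $D\setminus B$. By Minkowski's inequality,
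\[
\Big(\sum_{D\in\mathcal G_X}\|E_{R\cup D}v_{D,Y}\|^2\Big)^{1/2}
\le\sum_{X'\subsetneq X}\big(c^{|X\setminus X'|}\,|X\setminus X'|!\big)^{1/2}q(X',Y).
\]

In the first bound, $w$ decreases by $j=|Y'|\ge1$. In the second, it decreases by $j=|X\setminus X'|\ge1$. Each bound has at most $n^j/j!$ terms with a given $j$. The induction hypothesis yields
\[
q(X,Y)\le\sum_{j\ge1}\frac{n^j}{j!}\Big(2^{\kappa/2}+\sqrt{c^jj!}\Big)\Lambda^{w-j}
\le2\Lambda^w\sum_{j\ge1}3^{-j}=\Lambda^w .
\]
This proves~\eqref{eq:claim}. In particular, $\|v_{\emptyset,[n]}\|\le(9cn^2)^n$ for every partition.

Now assign the channels to the groups independently and uniformly. A given $n$-set belongs to $\mathcal G_{[n]}$ with probability $n!/n^n\ge e^{-n}$, and $\E v_{\emptyset,[n]}=(n!/n^n)J_n^Rf$. Therefore
\[
\|J_n^R\|\le(9ecn^2)^n\le(2^{\kappa+8}n^2)^n .
\]
Finally, \eqref{eq:deriv} shows that the Taylor coefficients of $T$ at $0$ are the operators $J_j$, and that $\|T^{(n)}\|/n!\le(2^{\kappa+9}n^2)^n$ on $[0,\frac12]$. Taylor's theorem gives~\eqref{eq:taylor}.
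\end{proof}

\section{Input Model Details}
\label{app:models}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
(a) Given $x_R$, the channels in $A=[p]\setminus R$ are Gaussian with covariance $\Gamma=((\Psi^{-1})_{AA})^{-1}$. We have $(\Psi_0)_{AA}\preceq\Gamma\preceq\kappa(\Psi_0)_{AA}$, so $\Gamma$ is at most $\kappa$ times its own block diagonal. Let $\Pi_i$ project the centered linear functions of $x_A$ onto those of $x_i$. The previous inequality says that $\sum_i\Pi_i\preceq\kappa I$. On the $n$th Wiener chaos, $n\ge1$, conditioning on $x_i$ acts as $\Pi_i^{\otimes n}\preceq\Pi_i\otimes I$. Summing over $i$ proves the claim.

(b) Write $\Psi^{-1}-(\Psi+FF^\top)^{-1}=VV^\top$, where $V$ has $r$ columns. Let $z=V^\top x+\xi$, with $\xi$ an independent standard Gaussian vector. Given $z$, the input is Gaussian with covariance $\Psi$, so (a) applies.

(c) Given $z$ and $x_R$, the remaining $q$ channels are a uniformly random arrangement of known values. The case $q\le1$ is trivial. Otherwise, $\sum_ig_i=\sum_ia_{i,\sigma(i)}$ for a matrix $(a_{ij})$ and a uniform permutation $\sigma$. Its variance is $(q-1)^{-1}$ times the squared Frobenius norm of the doubly centered matrix.\cite{hoeffding51} Centering only the rows gives the upper bound $\frac q{q-1}\sum_i\Var g_i$.

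(d) Apply the inequality to $h=\sum_ig_i$. Under the conditional law given $x_R$, the $i$th term is $\E\Var(g_i\mid x_{[p]\setminus\{i\}})\le\Var g_i$.
\end{proof}

\section{Full Proofs of the Error Bounds}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Put $\lambda=a^m$, so that $L=\lambda^{-3/2}$. Note that $2^\kappa\le\delta^{-\kappa}\le m$ and $e^{-m}\le\eps/8$.

\emph{Part (i).} Write $W=W_{[p]}$ and $T=T(a)$. The operators $W$ and $T(1-\delta)$ act as the identity on $\ran E_\emptyset$, so we may assume that $E_\emptyset f=0$. Lemma~\ref{lem:var} then gives $\|f\|^2\le m\,\Drop(f)$.

By~\eqref{eq:taylor} with $n=4m$,
\begin{equation}\label{eq:close}
\|W-T\|\le(2^{13}m^3a)^{4m}=\lambda^2 .
\end{equation}
Since $\|I-T\|\le1$, expanding the power gives
\[
\|(I-W)^L-(I-T)^L\|\le(1+\lambda^2)^L-1\le e^{\sqrt\lambda}-1\le2\sqrt\lambda .
\]
On the spectral subspace where $T>\lambda$, the norm of $(I-T)^L$ is at most $e^{-L\lambda}\le\sqrt\lambda$. On its complement we use Lemma~\ref{lem:low} with $Z=T$. Altogether,
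\[
\|f-\widehat f_{[p]}\|\le\|\one_{[0,\lambda]}(T)f\|+3\sqrt\lambda\,\|f\|
\le\Big((1-\eps/8)^{-1/2}+3\sqrt{\lambda m}\Big)\sqrt{\Drop(f)} .
\]
We have $(1-\eps/8)^{-1/2}\le1+\eps/8$ and $3\sqrt{\lambda m}\le3\cdot2^{-13m}\sqrt m\le e^{-m}\le\eps/8$. Since $(1+\eps/4)^2\le1+\eps$, part (i) follows.

\emph{Part (ii), the mean.} The operator $W_B$ is a polynomial of degree less than $4m$ in the indicator vector $\one_B$. Hence $\widehat f_B$ is a polynomial of degree at most $k_0$ in $\one_B$. By M\"obius inversion, its multilinear form is
\[
G(v)=\sum_{|U|\le k_0}g_U\prod_{i\in U}v_i,
\qquad G(\one_B)=\widehat f_B,
\]
with $g_U$ as in Definition~\ref{def:head}. For a uniform $k$-subset $S$, it follows that $\E h_S=\sum_Ug_U=\widehat f_{[p]}$.

\emph{Part (ii), the variance.} It remains to show that $\E\|h_S\|^2\le(10^3p/k)^{k_0}\|f\|^2$. The channels in any $B$ satisfy Assumption~\ref{ass} on their own. So~\eqref{eq:close} gives $\|I-W_B\|\le1+\lambda^2$, and therefore $\|\widehat f_B\|\le3\|f\|$. By multilinearity, $\|G\|\le3\|f\|$ on $[0,1]^p$.

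A polynomial of degree at most $k_0$ that is bounded by $1$ on $[0,1]$ has all coefficients bounded by $6^{k_0}$. Indeed, by V. A. Markov's inequality they are dominated by those of the shifted Chebyshev polynomial.\cite{rivlin} Let $G_j$ be the homogeneous part of $G$ of degree $j$. Applying this fact to inner products of $s\mapsto G(s\one_B)$ with unit vectors gives $\|G_j(\one_B)\|\le3\cdot6^{k_0}\|f\|$ for every $B$. For a vector $\xi$ of independent uniform signs, we obtain
\[
\sigma_j^2:=\sum_D\Big\|\sum_{U\supseteq D,\ |U|=j}g_U\Big\|^2
=\E\|G_j(\one+\xi)\|^2\le9\cdot4^j\,36^{k_0}\|f\|^2 .
\]

For two $j$-sets $U,U'$, the probability that $S$ contains both depends only on $|U\cap U'|$ and lies in $[0,\pi_j]$. By binomial inversion, it can be written as $\sum_{D\subseteq U\cap U'}c_{|D|}$ with $|c_i|\le2^j\pi_j$ for all $i\le j$. Hence $\E\|G_j(\one_S)\|^2\le2^j\pi_j\sigma_j^2$. Since $h_S=\sum_jG_j(\one_S)/\pi_j$ and $1/\pi_j\le(ep/k)^j$,
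\[
\big(\E\|h_S\|^2\big)^{1/2}\le3\cdot6^{k_0}\|f\|\sum_{j=0}^{k_0}\Big(\frac{8ep}k\Big)^{j/2}
\le6\Big(\frac{288ep}{k}\Big)^{k_0/2}\|f\| .
\]
As $288e<783$ and $k_0\ge15$, this is the required bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seq}}
\label{app:seq}

\begin{proof}
Let $A_j$ be the average of $E_S$ over all $j$-subsets. Coupling a $j$-subset with a $k$-subset that contains it shows that $A_j\preceq A_k$ for $j\le k$. Put $\alpha=(k/(2ep))^2$ and $\lambda=\alpha^m$. For $S\sim\alpha$,
\[
\Pr(|S|>k)\le(ep\alpha/k)^k=2^{-k}\alpha^{k/2}\le\lambda/2 .
\]
Hence $T(\alpha)\preceq Z:=(1-\lambda/2)A_k+(\lambda/2)I\preceq I$. Let $g=\one_{[\lambda/2,1]}(A_k)f$. Lemma~\ref{lem:low} gives $\|f-g\|^2\le(1+\eps)\Drop(f)$.

Let $r_j=f-\widehat f$ after $j$ heads, and put $e_j=\|r_j\|^2-\|f-g\|^2$. The weights are fitted by least squares, so
\[
\|r_j\|^2=\langle r_j,f\rangle\le\tfrac12\|r_j\|^2+\tfrac12\|f-g\|^2+\langle r_j,g\rangle .
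\]
By the choice of $g$, we have $\langle r_j,g\rangle^2\le(2/\lambda)\langle r_j,A_kr_j\rangle\|f\|^2$. Thus
\[
\max(e_j,0)^2\le(8/\lambda)\,\langle r_j,A_kr_j\rangle\,\|f\|^2 .
\]
Given the past, the next head decreases $e_j$ by at least $\gamma\langle r_j,A_kr_j\rangle$ in expectation. We may assume that $f\ne0$, and we put $\Gamma=8\|f\|^2/(\gamma\lambda)$. Jensen's inequality gives
\[
\E e_{j+1}\le\E e_j-\max(\E e_j,0)^2/\Gamma .
\]
If $\E e_K>0$, then $1/\E e_j$ increases by at least $1/\Gamma$ at each step. In either case $\E e_K\le\Gamma/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}[Proof of part (i)]
Put $\theta=1-1/\kappa$ and $\lambda=1/(4\delta)$, and write $|x|$ for the number of ones in $x$. Consider the Conway--Maxwell type law
\[
\mu(x)\propto(\lambda/p)^{|x|}(|x|!)^\theta,
\qquad\text{with}\qquad f(x)=\one\{x=0\}.
\]

\emph{The pinned Poincar\'e condition.} Condition so that $q$ channels are free and $j$ of the fixed channels equal one. The law of the free channels is $\nu(x)\propto(\lambda/p)^{|x|}((|x|+j)!)^\theta$. Let $x-i$ denote $x$ with channel $i$ set to zero, and put
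\[
\mathcal E(h)=\E_\nu\sum_{i:\,x_i=1}(h(x)-h(x-i))^2 .
\]
When $x_i=1$, we have $\nu(x)/\nu(x-i)\le\lambda p^{-1/\kappa}$. The sum of the single-channel conditional variances of $h$ is therefore at least $\mathcal E(h)/(1+\lambda p^{-1/\kappa})$. It suffices to prove that $\Var h\le\kappa\,\mathcal E(h)$.

Let $\bar h$ be the conditional mean of $h$ given $|x|$. Both $\mathcal E$ and $\Var$ are permutation invariant, so both split into a term for $\bar h$ and a term for $h-\bar h$.

On the slice $|x|=\ell\ge1$, the walk that deletes a random one and then adds a random one has spectral gap at least $1/\ell$.\cite{ds} So for any function $g$, the variance on this slice is at most $\ell\,\E(g(x)-g(x-i))^2$, where $i$ is a uniformly chosen one of $x$. This gives $\Var(h-\bar h)\le\mathcal E(h-\bar h)$.

On functions of $|x|$, $\mathcal E$ is the Dirichlet form of the chain with death rates $\ell$ and birth rates $b_\ell=(\lambda/p)(q-\ell)(\ell+j+1)^\theta$. We bound its gap by the method of~\cite{chen}. The increments $d_\ell$, $0\le\ell<q$, of a nonconstant eigenfunction with eigenvalue $\eta$ satisfy
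\[
\eta\,d_\ell=(b_\ell+\ell+1)d_\ell-b_{\ell+1}d_{\ell+1}-\ell\,d_{\ell-1}.
\]
Choose $\ell$ to maximize $|d_\ell|(\ell+j+1)^\theta$, and choose the sign so that $d_\ell>0$. Then $b_{\ell+1}d_{\ell+1}\le b_\ell d_\ell$. For $\ell\ge1$, also $\ell d_{\ell-1}\le\ell(1+1/\ell)^\theta d_\ell\le(\ell+\theta)d_\ell$. Hence $\eta\ge1-\theta=1/\kappa$, as required.

\emph{The dropout error.} We have $\|E_Sf\|^2=\|f\|^2/Z_S$, where $Z_S=\mu(x_S=0)/\mu(0)$. For $S\sim1-\delta$,
\[
\E Z_S=\sum_\ell\binom p\ell(\delta\lambda/p)^\ell(\ell!)^\theta\le\sum_\ell4^{-\ell}=\tfrac43 .
\]
Jensen's inequality gives $\Drop(f)\le\frac14\|f\|^2$.

\emph{The error of small heads.} Averaging a sum of $k$-channel heads over all permutations does not increase its error, and it produces a polynomial $P(|x|)$ of degree at most $k$. The squared error divided by $\|f\|^2$ is then
\[
(1-P(0))^2+\sum_{\ell\ge1}w_\ell P(\ell)^2,
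\qquad w_\ell=\frac{\mu(|x|=\ell)}{\mu(0)} .
\]
Put $N=\lambda^\kappa$, so that $N\ge56\kappa k$. As $p\to\infty$, $w_\ell$ tends to $(N^\ell/\ell!)^{1/\kappa}$. Consider the nodes $\ell_i=(k+1+i)\lfloor N/(4k+4)\rfloor$ for $0\le i\le k$. They lie in $[N/8,N/2]$, where this limit is at least $2^{N/(8\kappa)}\ge2^{7k}$. Hence $w_{\ell_i}\ge64^k$ for large $p$. Lagrange interpolation gives
\[
|P(0)|\le\sum_{i=0}^k\frac{(2k+1)!}{(k+1)!\,i!\,(k-i)!}\,|P(\ell_i)|\le8^k\max_i|P(\ell_i)| .
\]
The relative squared error is therefore at least $(1-P(0))^2+P(0)^2\ge\frac12$.
\end{proof}

This example settles the decay exponent mentioned in Section~\ref{sec:intro}. Under the pinned Poincar\'e condition with constant $\kappa'>1$, it is shown in~\cite{cgmv} that
\[
\langle g,T(1-\delta)g\rangle\le(1-\delta)^{c\,r^{\beta}}\|g\|^2,
\qquad\beta=1/\kappa',
\]
whenever $g$ is orthogonal to all polynomials of degree less than $r$. Here $c>0$ depends only on $\kappa'$. Suppose that this held with a larger $\beta$, and choose $\kappa\in(1,\kappa')$ with $\beta\kappa>1$. Let $g$ be the residual of $f$ after projection onto degree $k=\lfloor N/(56\kappa)\rfloor$. Then $\|T(1-\delta)g\|=o(\|g\|)$ as $\delta\to0$, and so
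\[
\|g\|^2=\langle g,f\rangle\le\|g\|\Big(\sqrt{\Drop(f)}+o(\|f\|)\Big).
\]
This contradicts $\|g\|^2\ge\frac12\|f\|^2$.

\begin{proof}[Proof of part (ii)]
Take $p/\kappa$ independent uniform signs, and record each of them on $\kappa$ channels. Then $J_1^R$ is $\kappa$ times a sum of mutually orthogonal projections, so Assumption~\ref{ass} holds. Let $f$ be the product of $b$ distinct signs, chosen uniformly at random. Then
\[
\Drop(f)=1-(1-\delta^\kappa)^b\le b\,\delta^\kappa\le\tfrac14 .
\]
A head is orthogonal to $f$ unless it sees all $b$ signs. For a given $k$-subset this has probability at most $(\kappa k/p)^b$. With probability at least $1-K(\kappa k/p)^b$, every head is therefore orthogonal to $f$, and the squared error is at least $1$. Some fixed choice of $f$ attains at least this average.
\end{proof}

\end{document}
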